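\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Ratios for Submodular Cost Submodular Cover\\ with an Approximate Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Submodular Cost Submodular Cover when the benefit function can be evaluated only up to an adversarial additive error $\epsilon$. Crawford, Kuhnle and Thai bounded the ratio of the greedy algorithm under the hypothesis that all of its marginal gains are large compared with $\epsilon$. Their bounds diverge at the boundary of that hypothesis. We prove a smaller ratio that needs only positive gains and in which the error enters as an additive term. It is tight, constants included, up to a term that vanishes as $\epsilon$ becomes small compared with the largest singleton benefit. We then allow arbitrary algorithms and determine the optimal ratio up to an absolute constant, jointly in the size of the ground set, the curvature of the cost, the permitted shortfall and the number of queries.
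\end{abstract}

\section{Introduction}
A set function $g:2^S\to\mathbb{R}$ is submodular if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y\subseteq S$. It is monotone if $g(X)\le g(Y)$ whenever $X\subseteq Y$. The following covering problem is due to \citet{wan}, who extended a problem of \citet{wolsey}.

\paragraph{Submodular Cost Submodular Cover (SCSC)}
The input consists of a set $S$ of $n$ elements, monotone submodular functions $f,c:2^S\to\mathbb{R}_{\ge0}$, and a threshold $0<\tau\le f(S)$. Both functions vanish on $\emptyset$, and $c$ is positive elsewhere. The goal is a set $A^*$ of least cost $c(A^*)$ subject to $f(A^*)\ge\tau$.

\medskip
When $f$ is estimated by simulation or by a sketch, an algorithm sees only a surrogate $F$ with $|F-f|\le\epsilon$, and $F$ may be neither monotone nor submodular. \citet{ckt} analyzed the greedy algorithm in this model. In the notation of Section~\ref{sec:def}, their main theorem says that if $\mu>4\epsilon\kappa\rho$, then the greedy ratio is at most
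\begin{equation}\label{old1}
\frac{\rho}{1-4\epsilon\kappa\rho/\mu}\left(\ln\frac{\alpha}{\beta}+2\right).
\end{equation}
Under the same hypothesis, they prove the incomparable ratio
\begin{equation}\label{old2}
\frac{\rho}{1-4\epsilon\kappa\rho/\mu-\gamma}\left(\ln\frac{n\alpha\rho}{\gamma\mu}+2\right),\qquad 0<\gamma<1-4\epsilon\kappa\rho/\mu .
\end{equation}
Here $\mu$ is the least gain made during the run, so the hypothesis can be checked only afterwards. When it fails, neither bound applies.

\subsection{Our Contributions}
We replace \eqref{old1} and \eqref{old2} by one ratio for the same algorithm, valid whenever $\mu>0$ (Theorem~\ref{thm:greedy}). It is strictly smaller than both wherever they apply; in fact it shows that both remain true with their denominators deleted. A matching family of instances shows that its coefficients cannot be reduced (Proposition~\ref{prop:tight}).

We then determine what any algorithm can guarantee in advance, with no assumption on marginal gains or on the spread of the costs (Theorem~\ref{thm:opt}). Suppose an algorithm makes $Q$ queries and may fall short of $\tau$ by $t\epsilon$. We show that the price of the oracle error is an additive term of order
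\[
\frac{\min\{\rho,t\}\,n}{t^2\log Q}
\]
in the ratio. The upper and lower bounds agree up to an absolute constant, with no logarithmic gap. This second result concerns query complexity: its algorithm uses exponential computation in general.

\paragraph{Organization}
Sections~\ref{sec:rel} and~\ref{sec:def} contain related work and definitions. Section~\ref{sec:res} states the results, gives the tight examples and proves Theorem~\ref{thm:greedy}. Section~\ref{sec:app} applies that theorem to influence in networks. Appendices~\ref{app:up} and~\ref{app:low} prove Theorem~\ref{thm:opt}.

\subsection{Related Work}\label{sec:rel}
\paragraph{Submodular Cost Submodular Cover (SCSC)}
For exact oracles and modular costs, \citet{wolsey} proved the greedy ratio $1+\ln(\alpha/\beta)$. \citet{wan} and \citet{soma} treated submodular costs at the price of a factor $\rho$. \citet{ib} obtained ratios that depend on $\sqrt n$ in place of $\rho$, and showed that a polynomial dependence on $n$ is unavoidable for general costs.

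The closest work with an approximate oracle is that of \citet{ckt}. \citet{ajpq} use \eqref{old1} to derive bandit algorithms for SCSC. For modular costs they also show that the greedy algorithm, stopped at $\tau-\omega$, keeps the ratio $1+\ln(\tau/\omega)$ up to an additive error, provided that $\omega\ge4n\kappa\epsilon$. In our notation, this requires $t\ge4n\kappa$.

\paragraph{Optimization with Approximate Oracles}
\citet{hs} showed that greedy maximization under a cardinality bound $k$ tolerates relative errors of order $1/k$. They also showed that errors $n^{-1/2+\delta}$ defeat every algorithm making polynomially many queries. \citet{agg} obtains an additive loss $O(k\epsilon)$ over matroids of rank $k$. For random errors, \citet{has} average the oracle over families of nearby sets. We also average, but the errors we handle are adversarial.

\paragraph{Techniques Taken from Earlier Work}
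The integral in our greedy analysis is a continuous form of Wolsey's summation over prices. Our second algorithm builds a random set in small steps, as does the continuous greedy algorithm \citep{ccpv}. It finds cheap subsets of random samples by submodular minimization, an idea of \citet{sf}. The lower bounds combine the hidden-set oracle of \citet{hs}, the benefit functions of \citet{nw}, and the hidden-set costs of \citet{sf} and \citet{ghim}. As in \citet{ijb}, we mix the costs with a modular function to control curvature.

\subsection{Definitions}\label{sec:def}
\paragraph{Notation}
A function $F:2^S\to\mathbb{R}_{\ge0}$ is $\epsilon$-approximate to $f$ if $|F(X)-f(X)|\le\epsilon$ for all $X$. We replace $f$ and $F$ throughout by $\min\{f,\tau\}$ and $\min\{F,\tau\}$. This preserves the error bound and the properties of $f$. We write $\Delta g(X,x)=g(X\cup\{x\})-g(X)$, and $u(X)=\sum_{x\in X}u(x)$ for a vector $u$.

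Let $c(x)=c(\{x\})$, let $c_{\max}$ and $c_{\min}$ be the extreme singleton costs, and put
\[
\kappa=c_{\max}/c_{\min},\qquad \alpha=\max_x f(\{x\}),\qquad w(X)=\sum_{x\in X}c(x).
\]

\paragraph{Curvature}
The curvature of $c$ is $\rho=\max_{X\ne\emptyset}w(X)/c(X)$. Thus $c\le w\le\rho c$.

\paragraph{Greedy Algorithm}
Suppose Algorithm~\ref{alg} has selected $x_1,\dots,x_k$, and let $A_i=\{x_1,\dots,x_i\}$. Define $\mu=\min_{1\le i\le k}\Delta f(A_{i-1},x_i)$. Let $\beta$ be the least positive value of $\Delta f(A_i,x)$ over $0\le i\le k$ and $x\in S$.

\begin{algorithm}[h]
\caption{\texttt{greedy}$(F,c,\tau)$}\label{alg}
\begin{algorithmic}
\STATE $A\gets\emptyset$
\WHILE{$F(A)<\tau$}
\STATE add to $A$ any $x\in S\setminus A$ that maximizes $\Delta F(A,x)/c(x)$
\ENDWHILE
\RETURN $A$
\end{algorithmic}
\end{algorithm}

\paragraph{Optimal Bicriteria Ratio}
Fix $n,\rho,\tau,\epsilon,t$ and $Q$. Consider randomized algorithms that know these parameters and make at most $Q$ value queries to $F$ and $c$ together. Such an algorithm has ratio $r$ if, on every instance with curvature at most $\rho$ and for every $\epsilon$-approximate $F$, with probability at least $2/3$ its output satisfies
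\[
f(A)\ge\tau-t\epsilon\qquad\text{and}\qquad c(A)\le r\,c(A^*).
\]
Let $r^*$ be the infimum of the achievable ratios.

\section{Approximation Results}\label{sec:res}
\subsection{Approximation Guarantees}

\begin{theorem}\label{thm:greedy}
Let $F$ be $\epsilon$-approximate to $f$. Let $A$ be the set held by Algorithm~\ref{alg} after $k\ge1$ iterations, and suppose $\mu>0$. Put
\[
\nu=\max\left\{\frac{\mu}{\kappa},\ \beta-2\epsilon,\ \frac{\mu}{|A^*|}-2\epsilon\right\}.
\]
Then
\[
c(A)\le\rho\left(1+\ln\frac{\alpha}{\nu}+\frac{2\epsilon}{\nu}\right)c(A^*).
\]
If the algorithm returns $A$, then also $f(A)\ge\tau-\epsilon$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:greedy},
\[
c(A)\le\rho\left(1+\ln\min\left\{\frac\alpha\beta,\frac{n\alpha}{\mu}\right\}+\frac{4\epsilon\kappa}{\mu}\right)c(A^*).
\]
\end{corollary}
\begin{proof}
We have $\max\{\beta,\mu/n\}\le\nu(1+2\epsilon/\nu)$. Now use $\ln(1+2\epsilon/\nu)\le2\epsilon/\nu\le2\epsilon\kappa/\mu$.
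\end{proof}

\paragraph{Discussion of Theorem~\ref{thm:greedy}}
The hypothesis of \citet{ckt} implies $4\epsilon\kappa/\mu<1$. In that case Corollary~\ref{cor} is strictly below the numerators of both \eqref{old1} and \eqref{old2}. Outside their hypothesis, the bound remains finite and the error term grows linearly in $\epsilon$. It does not multiply the logarithm, and it carries one factor $\rho$ where the expansion of \eqref{old1} has two. If $\beta>2\epsilon$, the theorem gives a bound that does not involve $\kappa$ at all. At $\epsilon=0$ it recovers $\rho(1+\ln(\alpha/\beta))$.

\medskip
The parameter $\mu$ still depends on the run. The next theorem has no such parameter.

\begin{theorem}\label{thm:opt}
There is an absolute constant $C$ with the following property. Let $\rho\ge1$, $t\ge2$, $\epsilon>0$, $\tau\ge4t\epsilon$ and $(n\tau/\epsilon)^C\le Q\le2^n$. Put
\[
N=\frac{n}{\log_2Q},\qquad \Lambda=\ln\frac{\tau}{t\epsilon}.
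\]
Then, with absolute implied constants,
\[
r^*=\Theta\left(\min\left\{N,\ \rho\Lambda,\ \sqrt{N\Lambda}\right\}+\frac{\min\{\rho,t\}\,N}{t^2}\right).
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:opt}}
The first term is necessary even when $F=f$, so the second term is the price of the error. It is $N/t^2$ for modular costs and $N/t$ for unrestricted submodular costs. For every curvature, the error costs only a constant factor exactly when $t=\Omega(\sqrt{N/\Lambda})$. In particular, for modular costs the ratio $O(\Lambda)$ is available at that shortfall, whatever the value of $\kappa$.

The condition $t\ge2$ is necessary. Take $S=\{a,b\}$ with modular costs $1$ and $M$. Let $f_1$ equal $\tau$ on all nonempty sets, and let $f_2$ agree with $f_1$ except that $f_2(\{a\})=\tau-2\epsilon$. The oracle $(f_1+f_2)/2$ is $\epsilon$-approximate to both. If $t<2$, an algorithm must buy $b$ with probability at least $2/3$ to succeed on $f_2$. Its ratio on $f_1$ is then at least $M$, which is arbitrary.

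When $t$ is a constant and $Q$ is polynomial, the optimal order $n/\log n$ is attained deterministically in polynomial time (Lemma~\ref{lem:cont}). For larger $t$ we bound only the queries, and we leave open whether polynomial time suffices.

\subsection{Tightness of Theorem~\ref{thm:greedy}}

\begin{proposition}\label{prop:tight}
Let $\rho,\kappa\ge1$, $\epsilon\ge0$, $\mu>0$ and $\alpha\ge\mu+2\epsilon$. There are complete runs of Algorithm~\ref{alg} with these parameters whose ratios have limit inferior at least
\[
\rho\left(1+\ln\frac{(\alpha-2\epsilon)\kappa}{\mu}+\frac{2\epsilon\kappa}{\mu}\right).
\]
\end{proposition}

Since $\nu\ge\mu/\kappa$, Theorem~\ref{thm:greedy} gives the same expression with $\alpha$ in place of $\alpha-2\epsilon$. The worst case is therefore determined to within $\rho\ln(\alpha/(\alpha-2\epsilon))$.

\begin{proof}
Let $K\ge\rho$ be a large integer. Put $g(z)=\max\{z-2\epsilon,\mu\}$ and $h(z)=\max\{z-2\epsilon,\mu/\kappa\}$. Define $z_0=\alpha$ and $z_i=z_{i-1}-g(z_{i-1})/K$. Let $m$ be the last index with $Kz_m\ge\epsilon$. Then $z_m<(\alpha+\epsilon)/K$.

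The elements of $S$ are the following subsets of $[K]\times[0,\alpha]$:
\[
y_j=\{j\}\times[0,\alpha]\quad(1\le j\le K),\qquad x_i=[K]\times(z_i,z_{i-1}]\quad(1\le i\le m).
\]
Let $f(X)$ be the total length of the union of $X$. Let $O=\{y_1,\dots,y_K\}$ and $\tau=K(\alpha-z_m)+\epsilon\le f(O)$. Put $c(x_i)=g(z_{i-1})/h(z_{i-1})\in[1,\kappa]$ and
\[
c(X)=\sum_{x_i\in X}c(x_i)+\min\{|X\cap O|,K/\rho\}.
\]
This cost has curvature $\rho$, and $c(A^*)\le K/\rho$. Before truncation, let $F=f+\epsilon$ on sets disjoint from $O$, and $F=f-\epsilon$ on all other sets.

At $\{x_1,\dots,x_{i-1}\}$, the apparent gain per unit cost of $x_i$ is $h(z_{i-1})$. That of a later $x_l$ is no larger, and that of any $y_j$ is at most $z_{i-1}-2\epsilon$. So the algorithm may select $x_1,\dots,x_m$, and $F$ first reaches $\tau$ at step $m$. For large $K$ the element $x_m$ has gain $\mu$ and cost $\kappa$, so the parameters are as stated. Finally, as $K\to\infty$,
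\[
\frac{c(A)}{K}=\sum_{i=1}^m\frac{z_{i-1}-z_i}{h(z_{i-1})}\longrightarrow\int_0^\alpha\frac{dz}{h(z)}=1+\frac{2\epsilon\kappa}{\mu}+\ln\frac{(\alpha-2\epsilon)\kappa}{\mu}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy} and Outline for Theorem~\ref{thm:opt}}

\paragraph{Proof of Theorem~\ref{thm:greedy}}
If the algorithm returns $A$, then $f(A)\ge F(A)-\epsilon\ge\tau-\epsilon$. For the cost, we pay for an initial part of the run with gains in $F$, whose errors telescope, and for the remainder with gains in $f$. There are three steps. \textbf{(a)} We bound $w(A)$ by an integral over prices. \textbf{(b)} We bound the integrand in terms of $A^*$. \textbf{(c)} We integrate.

\paragraph{(a)}
Let $g_i=F(A_i)-F(A_{i-1})$. The price of step $i$ is $\lambda_i=c(x_i)/g_i$ if $g_i>0$, and $\lambda_i=\infty$ otherwise. For $\lambda>0$, let $j(\lambda)$ be the first index $i$ with $\lambda_i>\lambda$, or $k+1$ if there is none. This index is nondecreasing in $\lambda$. Put $P=c_{\max}/\mu$ and $m=j(P)-1$.

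For $i\le m$ we have $g_i>0$ and $\lambda_i\le P$. Also $\lambda<\lambda_i$ implies $j(\lambda)\le i$. Hence
\[
c(x_i)=g_i\lambda_i\le\int_0^Pg_i\,\mathbf 1[j(\lambda)\le i]\,d\lambda .
\]
For $i>m$ we use $c(x_i)\le P\,\Delta f(A_{i-1},x_i)$. Summing over $i$ gives
\begin{equation}\label{eq:int}
w(A)\le\int_0^PI(\lambda)\,d\lambda,\qquad I(\lambda)=F(A_m)-F(A_{j(\lambda)-1})+f(A_k)-f(A_m).
\end{equation}

\paragraph{(b)}
Fix $\lambda\in(0,P]$. If $j(\lambda)=k+1$, then $m=k$ and $I(\lambda)=0$; in this case put $O_\lambda=\emptyset$. Otherwise define
\[
X=A_{j(\lambda)-1},\qquad a=\epsilon+F(X)-f(X)\in[0,2\epsilon],\qquad O_\lambda=\{y\in A^*:\Delta f(X,y)>0\}.
\]
The next step gains at least $\mu$. By submodularity,
\begin{equation}\label{eq:res}
\mu\le\tau-f(X)\le\sum_{y\in O_\lambda}\Delta f(X,y).
\end{equation}
In particular $O_\lambda\ne\emptyset$. The step taken at $X$ has price above $\lambda$, so the greedy rule gives $\Delta F(X,y)\le c(y)/\lambda$ for all $y\notin X$. Moreover $\Delta F(X,y)\ge\Delta f(X,y)-a$. Therefore
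\begin{equation}\label{eq:marg}
\Delta f(X,y)\le\min\{\alpha,c(y)/\lambda\}+a\qquad(y\in O_\lambda).
\end{equation}
Since $F(A_m)-f(A_m)\le\epsilon$ and $f(A_k)\le\tau$,
\[
I(\lambda)\le\tau+\epsilon-F(X)=\tau-f(X)+2\epsilon-a.
\]
Combine this with \eqref{eq:res}, \eqref{eq:marg} and the inequality $(|O_\lambda|-1)a+2\epsilon\le2\epsilon|O_\lambda|$. We obtain, in both cases,
\begin{equation}\label{eq:I}
I(\lambda)\le\sum_{y\in O_\lambda}\bigl(\min\{\alpha,c(y)/\lambda\}+2\epsilon\bigr).
\end{equation}

\paragraph{(c)}
Put $\Gamma=1+\ln(\alpha/\nu)+2\epsilon/\nu$. Since $0<\nu\le\alpha$, every $b>0$ satisfies
\begin{equation}\label{eq:gam}
\int_0^{b/\nu}\bigl(\min\{\alpha,b/\lambda\}+2\epsilon\bigr)d\lambda=b\,\Gamma .
\end{equation}
If $\nu=\mu/\kappa$, then $\lambda\le P\le c(y)/\nu$ for every $y$. If $\nu=\beta-2\epsilon$, then $y\in O_\lambda$ implies $\beta\le c(y)/\lambda+2\epsilon$ by \eqref{eq:marg}, so again $\lambda\le c(y)/\nu$. In these two cases, \eqref{eq:int}, \eqref{eq:I} and \eqref{eq:gam} with $b=c(y)$ give $w(A)\le\Gamma w(A^*)$.

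In the remaining case $\nu=\mu/|A^*|-2\epsilon$. Put $b=w(A^*)/|A^*|$. If $O_\lambda\neq\emptyset$, then \eqref{eq:res} and \eqref{eq:marg} give $\mu\le|A^*|(b/\lambda+2\epsilon)$, that is, $\lambda\le b/\nu$. By \eqref{eq:I}, $I(\lambda)\le|A^*|(\min\{\alpha,b/\lambda\}+2\epsilon)$. So \eqref{eq:gam} again gives $w(A)\le\Gamma w(A^*)$.

The theorem follows from $c(A)\le w(A)$ and $w(A^*)\le\rho c(A^*)$. \qed

\paragraph{Outline for Theorem~\ref{thm:opt}}
The algorithm starts from a cheap random set $R$ and repeatedly adds a random ``move'', a set that resembles a $1/t$ fraction of $A^*$. A move is large enough for its gain to exceed the oracle error. There are exponentially many candidate moves, but the law of $R$ after any one of them has a density of second moment $Q^{O(1)}$ with respect to the law of $R$. One sample therefore evaluates all of them. The set $R$ is reused in every step and paid for only once.

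When $\rho>t$, paying for all of $R$ is too expensive. We then treat the sampled elements as penalties and buy only the set that minimizes cost plus unpaid penalties. Using several scales of penalty preserves a constant fraction of the gain of each move. The lower bounds hide one random set from both oracles at once.

\section{Application}\label{sec:app}
In the Influence Threshold problem, $f(X)$ is the average number of vertices that a seed set $X$ reaches in sampled networks. \citet{ckt} take $F$ to be a reachability sketch and compute their ratios after the run. Theorem~\ref{thm:greedy} gives a bound that is computable from $F$ and the cost parameters alone. Put
\[
\hat\alpha=\max_xF(\{x\})+\epsilon\ge\alpha,\qquad \hat\mu=\min_i\bigl(F(A_i)-F(A_{i-1})\bigr)-2\epsilon\le\mu .
\]
Whenever $\hat\mu>0$, the ratio is at most
\[
\rho\left(1+\ln\frac{\hat\alpha\kappa}{\hat\mu}+\frac{2\epsilon\kappa}{\hat\mu}\right).
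\]
The corresponding bound from \eqref{old2} needs $\hat\mu>4\epsilon\kappa\rho$. To indicate the size of the improvement, suppose $\rho=1$, $\ln(\alpha/\beta)=8$ and $4\epsilon\kappa/\mu=0.9$. Then \eqref{old1} equals $100$, while Corollary~\ref{cor} gives at most $9.9$. We have not run new experiments.

\appendix
\section{Proof of Theorem~\ref{thm:opt}: Upper Bound}\label{app:up}

\begin{proposition}\label{prop:up}
Let $t\ge2$, $\epsilon>0$, $\tau\ge4t\epsilon$, and let $L=2^J\le n$ for an integer $J\ge0$. There is an algorithm that makes $2^{O(L)}(n\tau/\epsilon)^{O(1)}$ queries and always returns a set with $f(A)\ge\tau-t\epsilon$. With probability at least $3/4$,
\[
\frac{c(A)}{c(A^*)}=O\left(\min\left\{\frac nL,\ \min\{\rho,t\}\Bigl(\Lambda+\frac{n}{t^2L}\Bigr)\right\}\right).
\]
\end{proposition}

We first deduce the upper bound of the theorem. For $C$ large enough, we can choose $L=\Theta(\log Q)$ so that at most $Q$ queries are made. If $N\le4\Lambda$, the bound $O(N)$ suffices. Otherwise put $t'=\min\{t,\sqrt{N/\Lambda}\}\ge2$ and $\epsilon'=t\epsilon/t'\ge\epsilon$. Apply the proposition with $t'$ and $\epsilon'$, which leaves the shortfall and $\Lambda$ unchanged. If $t'=t$, then $\Lambda\le N/t^2$, and the ratio is $O(\min\{\rho,t\}N/t^2)$. If $t'<t$, the ratio is $O(\min\{\rho\Lambda,\sqrt{N\Lambda}\})$, and here $\sqrt{N\Lambda}\le N$.

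\subsection{Preliminaries}
We use the following standard fact \citep{fuj}. If $g$ is monotone submodular on $O$ and $g(\emptyset)=0$, then there is $v\in\mathbb{R}^O_{\ge0}$ with
\begin{equation}\label{eq:base}
v(O)=g(O)\qquad\text{and}\qquad v(Y)\le g(Y)\quad\text{for all }Y\subseteq O.
\end{equation}
One takes the successive marginal gains along any ordering of $O$.

For $u\in\mathbb{R}^S_{\ge0}$, define
\[
\psi(u)=\min_{T\subseteq S}\{c(T)+u(S\setminus T)\},
\]
and let $\Phi(u)$ be the largest minimizer. Both can be computed in polynomial time by submodular minimization \citep{sch}. The next lemma collects standard properties of this construction.

\begin{lemma}\label{lem:pen}
The set $\Phi(u)$ is well defined, and the following hold for every $Y\subseteq S$.
\begin{enumerate}
\item[(i)] $c(\Phi(u))\le\psi(u)\le\min\{u(S),c(S)\}$.
\item[(ii)] $u(Y\setminus\Phi(u))\le c(Y)$.
\item[(iii)] If $u\le u'$, then $\Phi(u)\subseteq\Phi(u')$.
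\item[(iv)] If $u'=u$ outside $Y$, then $\psi(u')\le\psi(u)+c(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u\le u'$, with minimizers $T$ and $T'$ respectively. Submodularity and the optimality of $T$ give
\[
c(T\cup T')-c(T')\le c(T)-c(T\cap T')\le u(T\setminus T')\le u'(T\setminus T').
\]
So $T\cup T'$ is a minimizer for $u'$. With $u'=u$ this shows that a largest minimizer exists, and in general it proves (iii). Part (i) is immediate. For (ii), compare $\Phi(u)$ with $\Phi(u)\cup Y$. For (iv), use $\Phi(u)\cup Y$ as a candidate for $u'$.
\end{proof}

\paragraph{Guessing and Testing}
The numbers $2^ic(x)$, for $x\in S$ and $0\le i\le\lceil\log_2n\rceil$, include values $B$ and $W$ with
\[
c(A^*)\le B\le2c(A^*),\qquad w(A^*)\le W\le2w(A^*).
\]
We run the procedures below for every guess, and we run each randomized procedure twice. We add $S$ to the resulting candidates and return the cheapest one that passes the test $F(A)\ge\tau-(t-1)\epsilon$. Every superset of $A^*$ passes, and every set that passes has $f(A)\ge\tau-t\epsilon$. It therefore suffices to show that, for the correct guesses, some procedure produces a cheap passing candidate with probability at least $1/2$.

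\subsection{Small Shortfall}
\begin{lemma}\label{lem:cont}
Given $B>0$, one can list in time $2^{O(L)}n^{O(1)}$ a family of sets, each of cost at most $(3n/L+1)B$, such that every $Y$ with $c(Y)\le B$ is contained in one of them.
\end{lemma}
\begin{proof}
We use a branching procedure with $U_0=S$ and $m_j=L/2^j$. Level $j=0,1,\dots$ proceeds as follows.
\begin{enumerate}
\item If $|U_j|\le12L$, output $T_0\cup\dots\cup T_{j-1}\cup Y'$ for every $Y'\subseteq U_j$ with $c(Y')\le B$, and end the branch.
\item Otherwise let $T_j=\Phi\bigl((B/m_j)\mathbf 1_{U_j}\bigr)$. If $m_j<1$, output $T_0\cup\dots\cup T_j$ and end the branch.
\item Otherwise split $U_j\setminus T_j$ into $4m_j$ possibly empty parts of size at most $\lceil|U_j|/(4m_j)\rceil$. Branch over all choices of $m_j$ parts, and let $U_{j+1}$ be their union.
\end{enumerate}
There are at most $2^{12L}\prod_j2^{4m_j}\le2^{20L}$ outputs. In step 3 we have $|U_{j+1}|\le|U_j|/4+m_j\le|U_j|/3$. By Lemma~\ref{lem:pen}(i), $c(T_j)\le B|U_j|/m_j\le(2/3)^jnB/L$. Summing over $j$ gives the cost bound.

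Now let $c(Y)\le B$. By Lemma~\ref{lem:pen}(ii), at most $m_j$ elements of $Y$ lie in $U_j\setminus T_j$. So some branch maintains $Y\subseteq T_0\cup\dots\cup T_{j-1}\cup U_j$ at every level, and one of its outputs contains $Y$.
\end{proof}

Taking $Y=A^*$ gives the ratio $O(n/L)$ for every $t\ge2$. This also proves Proposition~\ref{prop:up} when $t<170$. From now on let $t\ge170$ and $s=\lfloor t/170\rfloor$.

\subsection{Evaluating All Moves from One Sample}
Let $U$ be a finite set, and let $R\subseteq U$ contain each $e$ independently with probability $p_e>0$. Write $p(Z)=\prod_{e\in Z}p_e$. A \emph{move} is a distribution $\pi$ on subsets of $U$. Define
\[
\chi(\pi)=\E\bigl[1/p(Z\cap Z')\bigr],\qquad Z,Z'\sim\pi\text{ independent}.
\]

\begin{lemma}\label{lem:move}
Let $\phi,\hat\phi:2^U\to[0,\tau]$ satisfy $|\phi-\hat\phi|\le\epsilon$, and let $\Psi:2^U\to[0,Mb]$. Let $\Pi$ be a known finite family of moves with $\chi\le H$, and let $0<q\le1$. Suppose that for every random set $X\subseteq U$ there is $\pi\in\Pi$ such that an independent $Z\sim\pi$ satisfies
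\begin{equation}\label{eq:good}
\E[\tau-\phi(X\cup Z)]\le(1-q)\,\E[\tau-\phi(X)],\qquad \E\Psi(X\cup Z)\le\E\Psi(X)+b.
\end{equation}
Then for every $m\ge1$, using $O\bigl(mH(M^2+\tau^2/\epsilon^2)\log(2m|\Pi|)\bigr)$ evaluations of $\hat\phi$ and $\Psi$, one can find a set $X$ that with probability at least $1/2$ satisfies
\[
\tau-\phi(X)\le8\bigl((1-q)^m\tau+4\epsilon/q\bigr),\qquad \Psi(X)\le8\bigl(\E\Psi(R)+3mb\bigr).
\]
\end{lemma}
\begin{proof}
For a fixed $Z$, the set $R\cup Z$ has the law of $R$ conditioned on $Z\subseteq R$. So for $Z\sim\pi$, the law of $R\cup Z$ has density
\[
\ell_\pi(R)=\E_Z\bigl[\mathbf 1[Z\subseteq R]/p(Z)\bigr]
\]
with respect to the law of $R$. Its second moment is
\[
\E\,\ell_\pi(R)^2=\E_{Z,Z'}\frac{p(Z\cup Z')}{p(Z)p(Z')}=\chi(\pi)\le H.
\]

We select moves $\pi_1,\dots,\pi_m$ in turn. Given the selected moves, write $X_i=R\cup Z_1\cup\dots\cup Z_i$, where $R$ and the $Z_l\sim\pi_l$ are independent. Let $g$ be any function with $|g|\le G$. Then $\ell_\pi(R)\,g(X_{i-1})$ is an unbiased estimator of $\E g(X_{i-1}\cup Z)$ for $Z\sim\pi$, and its variance is at most $HG^2$. The evaluated set $X_{i-1}$ does not depend on $\pi$, so the same evaluations serve every move.

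At step $i$, draw fresh samples and use the median of $O(\log(2m|\Pi|))$ sample means. By Chebyshev's inequality for each mean and a Chernoff bound for the median, the stated number of evaluations suffices for the following. With probability at least $3/4$, for all $i$ and all $\pi\in\Pi$, we estimate
\[
\E\hat\phi(X_{i-1}\cup Z)\ \text{ within }\epsilon\qquad\text{and}\qquad \E\Psi(X_{i-1}\cup Z)-\E\Psi(X_{i-1})\ \text{ within }b .
\]
Among the moves whose second estimate is at most $2b$, let $\pi_i$ maximize the first estimate. If there is no such move, we abandon the run.

Suppose all estimates are accurate. Then the move given by \eqref{eq:good} is eligible, and the first estimate is within $2\epsilon$ of $\E\phi(X_{i-1}\cup Z)$ for every move. Hence
\[
\E[\tau-\phi(X_i)]\le(1-q)\,\E[\tau-\phi(X_{i-1})]+4\epsilon,\qquad \E\Psi(X_i)\le\E\Psi(X_{i-1})+3b.
\]
Return a fresh sample of $X_m$. By Markov's inequality, each of the two claimed bounds fails with conditional probability at most $1/8$. The success probability is at least $(3/4)^2>1/2$.
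\end{proof}

We apply the lemma twice, with $q=1/s$ and with $q=1/(5s)$. In both cases we take
\[
m=\left\lceil q^{-1}\ln\frac{\tau}{s\epsilon}\right\rceil=O(s\Lambda).
\]
The shortfall is then at most $8(s+20s)\epsilon\le(t-2)\epsilon$, so the candidate passes the test. In both cases $H=2^{O(L)}$, $M\le ns$ and $\log|\Pi|=O(n\log 2n)$. Since $s\le\tau/\epsilon$, the query bound of Proposition~\ref{prop:up} holds.

\subsection{The Bound with Factor $\rho$}
Discard the elements of cost above $W$; none of them lies in $A^*$. Take $U=S$, $\phi=f$, $\hat\phi=F$ and $\Psi=w$. Put $b=W/s$, $M=ns$, $q=1/s$ and
\[
p_x=\min\left\{1,\frac{W}{s^2L\,c(x)}\right\}.
\]
For each $Y$ with $w(Y)\le W$, let the move $\pi_Y$ retain each element of $Y$ independently with probability $1/s$. Then
\[
\chi(\pi_Y)=\prod_{y\in Y}\bigl(1+s^{-2}(1/p_y-1)\bigr)\le\exp\bigl(Lw(Y)/W\bigr)\le e^L .
\]
The move $\pi_{A^*}$ satisfies \eqref{eq:good}. Its expected weight is at most $b$. For its gain, apply \eqref{eq:base} to $g(Y)=\E[f(X\cup Y)-f(X)]$ on $A^*$, which gives $\E g(Z)\ge g(A^*)/s=\E[\tau-f(X)]/s$.

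Since $\E w(R)\le nW/(s^2L)$, Lemma~\ref{lem:move} yields a passing candidate of cost
\[
O\Bigl(W\Bigl(\Lambda+\frac n{t^2L}\Bigr)\Bigr)=O\Bigl(\rho\Bigl(\Lambda+\frac n{t^2L}\Bigr)\Bigr)c(A^*).
\]

\subsection{The Bound with Factor $t$}
Discard the elements of cost above $B$. Let $U=S\times\{0,\dots,J\}$, and put
\[
p_{(x,j)}=p_j=\frac{4^{j-J}}{s},\qquad \theta_j=2^{1-j}B,\qquad u_X(x)=\frac{B}{sL}+\sum_{j:(x,j)\in X}\theta_j\quad(X\subseteq U).
\]
Write $\Phi(X)$ for $\Phi(u_X)$. Take $\phi=f\circ\Phi$, $\hat\phi=F\circ\Phi$ and $\Psi(X)=\psi(u_X)$. Put $b=B$, $M=n$ and $q=1/(5s)$. By Lemma~\ref{lem:pen}(i),
\begin{equation}\label{eq:floor}
\E\Psi(R)\le\frac{nB}{sL}+n\sum_{j=0}^Jp_j\theta_j\le\frac{5nB}{sL}.
\end{equation}

\paragraph{The Moves}
There is one move for each ordered list of at most $sL$ distinct elements of $S$. Pad the list with blanks to length $s(2L-1)$, and cut it into $2L-1$ consecutive groups of size $s$. Choose $z_l$ uniformly from group $l$, independently for each $l$. Let
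\[
Z=\{(z_l,\lfloor\log_2l\rfloor):z_l\text{ is not blank}\}.
\]
We call the indices $2^j\le l<2^{j+1}$ \emph{block} $j$. Two independent copies choose the same element of a given group with probability at most $1/s$, and the groups are disjoint. Hence
\[
\chi\le\prod_{j=0}^J\Bigl(1+\frac1{sp_j}\Bigr)^{2^j}=\prod_{i=0}^J(1+4^i)^{L2^{-i}}\le2^{L\sum_{i\ge0}(2i+1)2^{-i}}=2^{6L}.
\]

\paragraph{A Move That Satisfies \eqref{eq:good}}
Let $O=A^*\setminus\Phi(\emptyset)$. By Lemma~\ref{lem:pen}(ii), $|O|\le sL$. Given a random set $X$, define
\[
g(Y)=\E\bigl[f(\Phi(X)\cup Y)-f(\Phi(X))\bigr]\qquad(Y\subseteq O).
\]
This function is monotone submodular. By Lemma~\ref{lem:pen}(iii), $\Phi(X)\cup O\supseteq A^*$, so $g(O)=\E[\tau-\phi(X)]$. Take $v$ as in \eqref{eq:base}, and give blanks the value $0$. Use the move that lists $O$ in nonincreasing order of $v$. Then
\[
v(z_1)\ge v(z_2)\ge\cdots\qquad\text{and}\qquad\E\sum_lv(z_l)=g(O)/s .
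\]
The vectors $u_{X\cup Z}$ and $u_X$ agree outside $O$. So Lemma~\ref{lem:pen}(iv) gives $\Psi(X\cup Z)\le\Psi(X)+B$, which is the second condition in \eqref{eq:good}.

For the first condition, let $Y$ be the set of chosen elements $z_l$ that lie in $\Phi(Z)$. It depends on $Z$ alone. Call an index $l$ \emph{lost} if $z_l$ is not blank and $z_l\notin Y$. By Lemma~\ref{lem:pen}(ii), $u_Z(O\setminus\Phi(Z))\le B$. So block $j$ has at most $B/\theta_j=2^{j-1}$ lost indices. In particular, block $0$ has none.

Let $V_j$ be the sum of $v(z_l)$ over block $j$, and let $V_j'$ be the same sum over the indices that are not lost. Then $V_0'=V_0$. At least $2^{j-1}$ indices of block $j$ are not lost, and each has value at least that of any of the $2^{j+1}$ indices of block $j+1$. Hence $V_{j+1}\le4V'_j$, and
\[
\sum_lv(z_l)\le V_0'+4\sum_jV_j'\le5\,v(Y).
\]
By Lemma~\ref{lem:pen}(iii), $\Phi(X\cup Z)\supseteq\Phi(X)\cup Y$. Since $Y$ is independent of $X$,
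\[
\E[\phi(X\cup Z)-\phi(X)]\ge\E g(Y)\ge\E v(Y)\ge\frac{g(O)}{5s}.
\]
This proves \eqref{eq:good}.

Let $X$ be the output of Lemma~\ref{lem:move}, and take $\Phi(X)$ as the candidate. With probability at least $1/2$ it passes the test and, by Lemma~\ref{lem:pen}(i) and \eqref{eq:floor}, has cost at most
\[
\Psi(X)=O\Bigl(\frac{nB}{sL}+s\Lambda B\Bigr)=O\Bigl(t\Bigl(\Lambda+\frac{n}{t^2L}\Bigr)\Bigr)c(A^*).
\]
This completes the proof of Proposition~\ref{prop:up}. \qed

\section{Proof of Theorem~\ref{thm:opt}: Lower Bound}\label{app:low}
It suffices to bound $r^*$ below by a constant multiple of each of the two terms separately. We have $r^*\ge1$, as is shown by $c(X)=|X|$ and $f=\tau$ on all nonempty sets. So we may ignore a term whenever it is $O(1)$. Put $\ell=\ln(8(Q+1))=\Theta(\log Q)$.

\subsection{Hiding a Set from the Cost Oracle}
Both constructions use real numbers $\sigma\in[1,\rho]$ and $d>0$, and positive integers $k\le n$ and $s$, such that
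\begin{equation}\label{eq:par}
s\le\frac n{4\sigma},\qquad d\le\frac k{4\sigma},\qquad \frac{\sigma d^2}{k}\ge\ell .
\end{equation}
These conditions imply $k\ge16\sigma\ell$. Put $b=k/(2\sigma)\ge1$, and let $O$ be a uniformly random $k$-subset of $S$. Define
\begin{align*}
c_O(X)&=|X|/\sigma+(1-1/\sigma)\min\bigl\{s,\ |X\setminus O|+\min\{|X\cap O|,b\}\bigr\},\\
c_0(X)&=|X|/\sigma+(1-1/\sigma)\min\{s,|X|\}.
\end{align*}
Both functions are monotone submodular. They give every singleton cost $1$, so their curvature is at most $\sigma$. Also $c_O(O)\le3k/(2\sigma)$.

Fix an ordering of $S$. For a set $X$, let $X'$ consist of its first $\min\{|X|,s\}$ elements. Call $X$ \emph{typical} if
\[
\bigl||X'\cap O|-k|X'|/n\bigr|\le d .
\]
The mean $\lambda=k|X'|/n$ is at most $k/(4\sigma)$. Bernstein's inequality holds for sampling without replacement, by Theorem~4 of \citet{hoef}. So a fixed $X$ fails to be typical with probability at most
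\[
2\exp\Bigl(-\frac{d^2}{2\lambda+2d/3}\Bigr)\le2e^{-\sigma d^2/k}\le\frac1{4(Q+1)}.
\]
A typical $X$ has $|X'\cap O|\le b$, and therefore $c_O(X)=c_0(X)\ge\min\{|X|,s\}$.

\begin{lemma}\label{lem:hide}
Let $F_0$ be a fixed function and let $a>0$. Suppose that for every $O$ there are a monotone submodular $f_O$, with $f_O(\emptyset)=0$ and $f_O(O)=\tau$, and an $\epsilon$-approximate oracle $F_O$ for it. Suppose that every typical $X$ satisfies:
\begin{enumerate}
\item[(i)] $F_O(X)=F_0(X)$;
\item[(ii)] if $f_O(X)\ge\tau-t\epsilon$, then $\min\{|X|,s\}\ge a$.
\end{enumerate}
Then $r^*\ge2a\sigma/(3k)$.
\end{lemma}
\begin{proof}
Fix the random bits of an algorithm and run it on $(F_0,c_0)$ for at most $Q$ queries. The queried sets and the output do not depend on $O$. With probability at least $3/4$ over $O$, all of them are typical. The run on $(F_O,c_O)$ is then identical. Its output either has $f_O(A)<\tau-t\epsilon$ or costs at least $a$, while the optimum is at most $3k/(2\sigma)$. Averaging over the random bits gives a set $O$ for which this happens with probability at least $3/4$.
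\end{proof}

\subsection{The Term Caused by the Error}
Take
\[
\sigma=\min\{\rho,t\},\qquad k=\lceil16t^2\ell/\sigma\rceil,\qquad d=\frac k{4t},\qquad s=\Bigl\lfloor\frac n{4\sigma}\Bigr\rfloor .
\]
If $k>n$, then $\sigma N/t^2=O(1)$ and there is nothing to prove. Otherwise \eqref{eq:par} holds and $s\ge n/(8\sigma)$. Let $f_O$ and $F_0$ vanish on $\emptyset$. For $X\ne\emptyset$, put
\begin{align*}
f_O(X)&=\tau-4t\epsilon+4t\epsilon\min\{1,\ |X\cap O|/k+|X|/s\},\\
F_0(X)&=\tau-4t\epsilon+4t\epsilon\min\{1,\ |X|/n+|X|/s\}.
\end{align*}
Since $\tau\ge4t\epsilon$, the function $f_O$ is monotone submodular, and $f_O(O)=\tau$. Let $F_O(X)=F_0(X)$ if $|F_0(X)-f_O(X)|\le\epsilon$, and let $F_O(X)=f_O(X)$ otherwise.

If $|X|\ge s$, then $f_O(X)=F_0(X)=\tau$. If $|X|<s$ and $X$ is typical, the two values differ by at most $4t\epsilon d/k=\epsilon$. This proves (i). If such an $X$ also has $f_O(X)\ge\tau-t\epsilon$, then
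\[
\frac34\le\frac{|X\cap O|}k+\frac{|X|}s\le\frac1{4t}+\frac{2|X|}{s},
\]
so $|X|\ge s/4$. Thus (ii) holds with $a=s/4$, and Lemma~\ref{lem:hide} gives
\[
r^*\ge\frac{n}{48k}=\Omega\left(\frac{\min\{\rho,t\}N}{t^2}\right).
\]

\subsection{The Term Present Without Error}
Take
\[
\Lambda'=\min\Bigl\{\Lambda,\frac{n}{68\ell}\Bigr\},\qquad \sigma=\min\Bigl\{\rho,\sqrt{\frac{n}{68\ell\Lambda'}}\Bigr\}\ge1 .
\]
If $\Lambda'<\ln4$, then $N=O(1)$ and there is nothing to prove. Otherwise put $k=\lceil16\sigma\ell\rceil$, $d=k/(4\sigma)$ and $s=\lceil k\Lambda'/2\rceil$. Both $k$ and $s$ are at most $k\Lambda'\le17\sigma\ell\Lambda'\le n/(4\sigma)$, so \eqref{eq:par} holds.

Let $\eta(z)=e^{-2z/k}$ on $[0,k/2]$, and continue it by its tangent $\eta(z)=e^{-1}(2-2z/k)$ on $[k/2,k]$. This function is convex and nonincreasing, with $\eta(z)\le e^{-2z/k}$ and $\eta(k)=0$. Define
\[
F_O(X)=f_O(X)=\tau\min\left\{1,\ \frac{1-e^{-2|X\setminus O|/k}\,\eta(|X\cap O|)}{1-e^{-2s/k}}\right\}.
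\]
Each marginal gain of the numerator is a product of nonnegative factors that are nonincreasing in $X$. So $f_O$ is monotone submodular, and $f_O(O)=\tau$. Define $F_0$ by the same formula with numerator $1-e^{-2|X|/k}$.

If $|X|\ge s$, both functions equal $\tau$. If $|X|<s$ and $X$ is typical, then $|X\cap O|\le b\le k/2$, so they again agree. This proves (i). For such an $X$,
\[
\tau-f_O(X)\ge\tau\bigl(e^{-2|X|/k}-e^{-\Lambda'}\bigr).
\]
If this is at most $t\epsilon=\tau e^{-\Lambda}\le\tau e^{-\Lambda'}$, then $|X|\ge k(\Lambda'-\ln2)/2\ge k\Lambda'/4$. Thus (ii) holds with $a=k\Lambda'/4$, and Lemma~\ref{lem:hide} gives
\[
r^*\ge\frac{\sigma\Lambda'}6=\Omega\bigl(\min\{N,\rho\Lambda,\sqrt{N\Lambda}\}\bigr).
\]
This completes the proof of Theorem~\ref{thm:opt}. \qed

\end{document}
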